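# The Prediction Gain of Deformed Sobolev Kernels on the Sphere: Exact Limits at Random Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much prediction improves when an isotropic kernel is deformed to match the data. We consider a centered Gaussian field on $\mathbb S^d$, $d\ge2$, whose covariance is an isotropic kernel composed with a smooth diffeomorphism. The field is observed without noise at $N$ independent sites, drawn from a density bounded above and away from zero, and is interpolated with a second kernel of the same type. Both isotropic kernels have positive spectral coefficients that are asymptotic to a power. The true smoothness $\nu_0$ and the fitted smoothness $\nu_1$ satisfy $\nu_0<2\nu_1+d$.

We prove that the integrated squared error, multiplied by $N^{2\nu_0/d}$, converges to a constant, and we find its dependence on the two deformations in closed form. On $\mathbb S^2$, a wrong deformation multiplies the local contribution to this constant by the Legendre function $P_{\nu_0}(\cosh\delta)$, where $e^\delta$ is the ratio of the principal stretches of the residual map. This factor does not depend on the fitted radial family. The loss vanishes exactly when the deformations differ by a Möbius transformation. For uniform sites, no rotation-equivariant linear predictor avoids the loss of the isotropic kernel. As an application, we obtain the limiting prediction gain of the axial deformation of Jäger and Stallbauer.

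## 1 Introduction

Evaluating an isotropic kernel at transformed points is a common way to introduce anisotropy, both in spatial statistics [13] and in approximation theory [1, 3]. Jäger and Stallbauer [5] use it to build axially symmetric kernels on the sphere. They show that a smooth deformation changes neither a Sobolev native space nor the order of the interpolation error bounds. These bounds therefore cannot tell whether the deformed kernel predicts better. In their simulations at uniformly random sites it does, even when the wrong radial family is fitted. This raises the question whether the gain persists for large samples, and how large it is.

The classical theory of kriging with a wrong covariance concentrates on situations in which nothing is lost. Sufficient conditions are given by Stein [16], and Kirchner and Bolin [6] characterize uniform asymptotic optimality on compact metric spaces. When these conditions fail, there are general upper bounds for the loss [2] and spectral formulas for stationary fields observed on infinite lattices [16, 17].

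For scattered sites, the available results concern rates. Tuo and Wang [19] treat misspecified Matérn kernels in terms of the fill distance and the mesh ratio, building on [9]. Krieg and Sonnleitner [7] determine when random sites give the optimal order for Sobolev approximation. Sharp asymptotic constants are classical in one dimension [12]. We are not aware of an exact value for the efficiency of an inefficient kriging predictor at scattered sites in higher dimensions.

Here we obtain this value for deformed kernels. Suppose that the true covariance uses the smooth deformation $\Phi$ and the fitted kernel uses $\Psi$. Both isotropic kernels have positive coefficients with power asymptotics, and $\nu_0<2\nu_1+d$. The observations are exact, and the sites are independent with a density $p$ bounded above and away from zero. On $\mathbb S^2$, our main result reads

$$
N^{\nu_0}\|Z-IZ\|_{L^2}^2\longrightarrow
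c_0\,\gamma_2(\nu_0,\nu_1)\int_{\mathbb S^2}
\Big(\frac{J_\Phi}{p}\Big)^{\nu_0}P_{\nu_0}(\cosh\delta)\,d\omega .
$$

Here $Z$ is the field, $IZ$ its interpolant, and $c_0$ the leading constant of the true spectrum. Further, $J_\Phi$ is the Jacobian of $\Phi$, and $e^\delta$ is the ratio of the singular values of $D\Phi\,(D\Psi)^{-1}$. The constant $\gamma_2$ is not explicit, but it cancels when two deformations of the same fitted kernel are compared.

The proof first shows that near each point the predictor converges to a predictor based on a Poisson process. This is a screening effect in the sense of Stein [18], and we integrate it by the second-moment method of Penrose and Yukich [11]. We then use that the Poisson process is invariant under all volume-preserving linear maps. This reduces the effect of the geometry to an average over directions.

Section 2 fixes the class of kernels and the sampling model. Section 3 proves a limit theorem for general pairs of kernels. In Section 4, we evaluate the limit for deformed kernels, find the best rotation-equivariant linear predictor, and allow parameters that depend on the data. Section 5 treats the axial deformation of [5]. Two longer proofs are given in the appendices.

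## 2 Preliminaries

This section collects the notation for kernels and their interpolants. Throughout, $d\ge2$, and functions and kernels are real. A smoothness $\nu>0$ and a Sobolev order $\tau$ with the same index are related by
$$\tau=\nu+d/2 .$$

### 2.1 Sobolev spaces and admissible kernels

Let $\omega$ be the surface measure on $\mathbb S^d$, and let $\langle\cdot,\cdot\rangle$ be the pairing that extends the $L^2$ inner product. Set $\Lambda=(1-\Delta)^{1/2}$. The Sobolev space $H^s$ has the norm $\|f\|_s=\|\Lambda^sf\|_{L^2}$. We identify a kernel with its integral operator. For the standard facts on pseudodifferential operators used below, see [15].

**Definition 2.1.** A continuous positive definite kernel $K$ is *admissible of order* $\tau>d/2$ if the following conditions hold.

1. $K:H^r\to H^{r+2\tau}$ is an isomorphism for every $r\in\mathbb R$.
2. $K$ is the sum of a classical pseudodifferential operator of order $-2\tau$ and a compact operator $H^{-\tau}\to H^\tau$. The principal symbol $b(x,\xi)$ is positive and even in $\xi$.

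We call $b$ the symbol of $K$. By the first condition, $\langle Ku,u\rangle\asymp\|u\|_{-\tau}^2$. Thus $K$ is strictly positive definite, and its native space $\mathcal N(K)$ is $H^\tau$ with squared norm $\langle K^{-1}f,f\rangle$.

If $B'$ is a classical operator with principal symbol $1/b$, then
$$
B'-K^{-1}=K^{-1}(KB'-1):H^\tau\to H^{-\tau}\quad\text{is compact.}\tag{2.1}
$$

### 2.2 Isotropic and deformed kernels

Let $Y_{\ell m}$ be orthonormal spherical harmonics. We say that the isotropic kernel
$$K(x,y)=\sum_{\ell\ge0}\kappa_\ell\sum_mY_{\ell m}(x)Y_{\ell m}(y)$$
has *smoothness* $\nu$ and *constant* $c$ if
$$
\kappa_\ell>0\ \text{ for all }\ell,\qquad \ell^{2\nu+d}\kappa_\ell\to c\in(0,\infty).\tag{2.2}
$$
A *deformation* is a $C^\infty$-diffeomorphism $\Phi$ of $\mathbb S^d$. We write $J_\Phi=|\det D\Phi|$ and $K_\Phi(x,y)=K(\Phi(x),\Phi(y))$.

**Proposition 2.2.** *Under (2.2), the kernel $K_\Phi$ is admissible of order $\tau$, with symbol*
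$$
b(x,\xi)=c\,J_\Phi(x)^{-1}\,|D\Phi(x)^{-\top}\xi|^{-2\tau}.\tag{2.3}
$$

*Proof.* The operator $\Lambda^{-2\tau}$ is classical with principal symbol $|\xi|^{-2\tau}$. The difference $K-c\Lambda^{-2\tau}$ is diagonal with entries $o(\ell^{-2\tau})$, so it is compact from $H^{-\tau}$ to $H^\tau$. Hence $K$ is admissible.

With $C_\Phi f=f\circ\Phi$, we have $K_\Phi u=C_\Phi KC_\Phi^{-1}(u/J_\Phi)$. Composition with $\Phi$ and division by $J_\Phi$ are isomorphisms of every $H^r$. The transformation rule for principal symbols gives (2.3). ∎

**Remark 2.3.** The chordal Matérn kernel with parameter $\nu$ satisfies (2.2). In terms of the chordal distance $r$, it has the form $g_1(r^2)+r^{2\nu}g_2(r^2)$ with entire $g_1,g_2$ and $g_2(0)\ne0$. For integer $\nu$, the second term has an additional factor $\log r$. It is therefore the kernel of a classical elliptic operator of order $-2\tau$.

On $\mathbb S^2$, the Wendland kernel $(1-r/R)_+^4(1+4r/R)$ with $R<2$ satisfies (2.2) with $\nu=3/2$. Its term $20r^3/R^3$ contributes a positive multiple of $\ell^{-5}$ to leading order, and the edge of the support contributes $O(\ell^{-11/2})$. In both examples, all $\kappa_\ell$ are positive by [8].

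### 2.3 Interpolation at random sites

The sites $X=\{x_1,\dots,x_N\}$ are independent with a common density $p$, where
$$0<p_-\le p\le p_+<\infty .$$
We put $\varepsilon=N^{-1/d}$ and take $N$ large. Constants $C,c>0$ do not depend on $N$ or $X$.

Let $K_0$ and $K_1$ be admissible, with orders $\tau_0,\tau_1$ and symbols $b_0,b_1$. The field $Z$ is centered Gaussian with covariance $K_0$ and is independent of $X$. We denote by $If$ the interpolant of $f$ on $X$ with kernel $K_1$.

The *error measure* $e_x$ is defined by $\langle e_x,f\rangle=f(x)-If(x)$. Thus
$$\mathbb E\big[(Z(x)-IZ(x))^2\mid X\big]=\langle K_0e_x,e_x\rangle .$$
It minimizes $\langle K_1e,e\rangle$ among all $e=\delta_x-\sum_jw_j\delta_{x_j}$. For every such $e$, orthogonality gives
$$
\langle K_1(e-e_x),e-e_x\rangle=\langle K_1e,e\rangle-\langle K_1e_x,e_x\rangle.\tag{2.4}
$$
If $g\in H^{\tau_1}$ vanishes on $X$, then $g(x)=\langle e_x,g\rangle$, and hence
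$$
\langle K_1e_x,e_x\rangle\ge2g(x)-\langle K_1^{-1}g,g\rangle.\tag{2.5}
$$

Finally, $\|T\|_{q;s}$ denotes the Schatten $q$-norm of an operator $T:H^s\to L^2$. For $s>d/2$,
$$\|1-I\|_{2;s}^2=\int_{\mathbb S^d}\|e_x\|_{-s}^2\,d\omega(x).$$

## 3 The limiting interpolation error

In this section, we find the limit of the normalized error for general admissible kernels. We begin with the Euclidean problem that describes it.

### 3.1 Prediction from a Poisson process

For a weight $a\ge0$ on $\mathbb R^d$, set
$$Q_a(u)=(2\pi)^{-d}\int_{\mathbb R^d}a(\xi)|\widehat u(\xi)|^2\,d\xi .$$
Suppose that $a$ is homogeneous, even, and positive and continuous away from $0$. We denote by $\mathcal D_a$ the real Hilbert space with squared norm $Q_a$. Its elements are identified with functions $\widehat u\in L^2(a\,d\xi)$ such that $\widehat u(-\xi)=\overline{\widehat u(\xi)}$.

For all large $n$, the space $\Delta^nC_c^\infty(\mathbb R^d)$ is dense in $\mathcal D_a$. Indeed, Fourier transforms of test functions are dense in $L^2(|\xi|^{4n}a\,d\xi)$.

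Now let $b$ be such a weight of degree $-2\tau$, with $\tau>d/2$. Call a locally finite set $\Pi\subset\mathbb R^d\setminus\{0\}$ *ample* if every open ball meets $\Pi/R$ for all large integers $R$. A homogeneous Poisson process is almost surely ample, by the Borel–Cantelli lemma.

A *stencil* is a finite sum $e=\delta_0-\sum_{y\in\Pi}w_y\delta_y$ that belongs to $\mathcal D_b$. Let $e_\Pi$ be the element of least norm in the closure of the set of stencils.

**Lemma 3.1 (Screening).** *Let $\Pi$ be ample. Then stencils exist and $v:=Q_b(e_\Pi)>0$. For every $\eta>0$, there is a compactly supported $f\in H^\tau(\mathbb R^d)$ with*
$$f|_\Pi=0,\qquad f(0)=v,\qquad Q_{1/b}(f)\le v+\eta .$$

*Proof.* See Appendix A. ∎

For weights $b_0,b_1$ of degrees $-2\tau_0,-2\tau_1$, define
$$
\Gamma(b_0,b_1)=\mathbb E\,Q_{b_0}(e_\Pi)\in(0,\infty].\tag{3.1}
$$
Here $\Pi$ is a Poisson process of intensity one, and $e_\Pi$ is formed with $b_1$. It is measurable, being the limit of the optimal stencils in growing balls. By dilation, intensity $\lambda$ gives the value $\lambda^{-2\nu_0/d}\Gamma(b_0,b_1)$.

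### 3.2 Error estimates

Random sites contain both holes and clusters. The following estimates show that neither affects the order of the mean error.

**Proposition 3.2.** *The error measures of $K_1$ satisfy the following bounds.*

*(a) For every $q\ge1$, we have $\sup_x\mathbb E\|e_x\|_{-\tau_1}^q\le C\varepsilon^{q\nu_1}$.*

*(b) We have $\mathbb E\|1-I\|_{4;\tau_1}^4\le C\varepsilon^{4\tau_1-d}$.*

*(c) If $d/2<\tau<2\tau_1+d/2$, then*
$$\int_{\mathbb S^d}\|e_x\|_{-\tau}^2\,d\omega(x)\le C\varepsilon^{2\tau-d}\,\Xi,\qquad\mathbb E\,\Xi\le C .$$
*The random variable $\Xi$ depends only on $X$, $\tau$ and $\tau_1$. The constants depend on $K_1$ only through the norms of $K_1$ and $K_1^{-1}$ for $r=0$ and $r=-\tau_1$ in Definition 2.1.*

*Proof.* See Appendix B. ∎

### 3.3 Rescaling at a point

Fix $x\in\mathbb S^d$. Choose a volume-preserving chart $\varphi$ with $\varphi(x)=0$ whose derivative at $x$ is an isometry. We use this isometry to regard $b_i(x,\cdot)$ as a weight on $\mathbb R^d$.

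For a compactly supported distribution $u$ on $\mathbb R^d$ and small $\varepsilon$, put
$$u^\varepsilon=\varepsilon^{-d}u(\varphi(\cdot)/\varepsilon).$$
In particular, $(\delta_y)^\varepsilon=\delta_{\varphi^{-1}(\varepsilon y)}$. The description of $H^s$ in charts gives
$$
\varepsilon^{2s+d}\|u^\varepsilon\|_s^2\le C\int(\varepsilon^2+|\xi|^2)^s|\widehat u(\xi)|^2\,d\xi,\tag{3.2}
$$
with $C$ independent of $u$.

Fix an increasing sequence $\psi_L\in C_c^\infty(0,\infty)$ with $0\le\psi_L\le1$ and $\psi_L=1$ on $[1/L,L]$. The spherical-harmonic expansion shows that, for $\eta>0$,
$$
\|(1-\psi_L(\varepsilon\Lambda))w\|_s\le L^{-\eta}\big(\varepsilon^\eta\|w\|_{s+\eta}+\varepsilon^{-\eta}\|w\|_{s-\eta}\big).\tag{3.3}
$$

**Lemma 3.3.** *Let $A=A_0+S$, where $A_0$ is classical of order $2s$ with principal symbol $a$, and $S:H^s\to H^{-s}$ is compact. Let $u\in H^s(\mathbb R^d)$ have compact support and satisfy $\int|\xi|^{2s}|\widehat u|^2<\infty$. For $\psi=\psi_L$ and for $\psi\equiv1$,*
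$$
\varepsilon^{2s+d}\big\langle A\psi(\varepsilon\Lambda)u^\varepsilon,\psi(\varepsilon\Lambda)u^\varepsilon\big\rangle
\to(2\pi)^{-d}\int a(x,\xi)\psi(|\xi|)^2|\widehat u(\xi)|^2\,d\xi .
$$

*Proof.* The right side of (3.2) tends to $C\int|\xi|^{2s}|\widehat u|^2$. By density, we may therefore assume that $u\in\Delta^nC_c^\infty$ with $n$ large. Then $\|u^\varepsilon\|_r=O(\varepsilon^{-r-d/2})$ for $|r-s|\le1$. It follows that $\varepsilon^{s+d/2}\psi(\varepsilon\Lambda)u^\varepsilon$ tends weakly to zero in $H^s$, so $S$ does not contribute.

Let $\psi=\psi_L$. By the functional calculus [20, Ch. 14], $\psi(\varepsilon\Lambda)$ is a semiclassical pseudodifferential operator with principal symbol $\psi(|\xi|)$, localized in a compact subset of $\{\xi\ne0\}$. Hence $\varepsilon^{2s}\psi(\varepsilon\Lambda)A_0\psi(\varepsilon\Lambda)$ is the semiclassical quantization of $\widetilde a=a\psi^2$, up to an operator of norm $O(\varepsilon)$ on $L^2$. In the chart, the expression in the lemma becomes
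$$(2\pi)^{-d}\iint e^{iy\cdot\xi}\,\widetilde a(\varepsilon y,\xi)\,\widehat u(\xi)\,u(y)\,d\xi\,dy+o(1),$$
which has the stated limit.

For $\psi\equiv1$, use (3.3) with $\eta=1$ and let $L\to\infty$. ∎

For fixed $L$, we now consider the contribution of the frequencies comparable to $1/\varepsilon$:
$$
Y_N(x)=\varepsilon^{-2\nu_0}\big\langle K_0\psi_L(\varepsilon\Lambda)e_x,\psi_L(\varepsilon\Lambda)e_x\big\rangle .
$$
On these frequencies, the two kernels are comparable after rescaling:
$$
\varepsilon^{-\nu_0}\|\psi_L(\varepsilon\Lambda)w\|_{-\tau_0}\le C_L\varepsilon^{-\nu_1}\|w\|_{-\tau_1},
\qquad \psi_L^2b_0\le C_Lb_1.\tag{3.4}
$$

**Lemma 3.4 (Local limit).** *Consider a sequence of site sets with $N\to\infty$. Suppose that, on every ball, the rescaled sites $\varepsilon^{-1}\varphi(X)$ eventually coincide with a fixed ample set $\Pi$. Then*
$$Y_N(x)\to Q_{\psi_L^2b_0}(e_\Pi),$$
*where the symbols are taken at $x$ and $e_\Pi$ is formed with $b_1$.*

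*Proof.* Let $v=Q_{b_1}(e_\Pi)$ and $\eta>0$. Choose a stencil $e$ with $Q_{b_1}(e)\le v+\eta$. By orthogonality, $Q_{b_1}(e-e_\Pi)\le\eta$. Choose $f$ as in Lemma 3.1.

For large $N$, the measure $e^\varepsilon$ can be used in (2.4), and $g=\varepsilon^{2\nu_1+d}f^\varepsilon$ vanishes on $X$. Also $g(x)=\varepsilon^{2\nu_1}v$. Lemma 3.3 applies to $K_1$ and, by (2.1), to $K_1^{-1}$. It gives
$$
\varepsilon^{-2\nu_1}\langle K_1e^\varepsilon,e^\varepsilon\rangle\to Q_{b_1}(e),\qquad
\varepsilon^{-2\nu_1}\langle K_1^{-1}g,g\rangle\to Q_{1/b_1}(f).
$$
By (2.5), $\liminf\varepsilon^{-2\nu_1}\langle K_1e_x,e_x\rangle\ge v-\eta$. Now (2.4) yields
$$\limsup\varepsilon^{-2\nu_1}\|e_x-e^\varepsilon\|_{-\tau_1}^2\le C\eta .$$

By (3.4), replacing $e_x$ by $e^\varepsilon$ changes $Y_N(x)^{1/2}$ by at most $C_L\sqrt\eta$ in the limit. After this replacement, Lemma 3.3 gives the limit $Q_{\psi_L^2b_0}(e)^{1/2}$. Again by (3.4), this differs from $Q_{\psi_L^2b_0}(e_\Pi)^{1/2}$ by at most $C_L\sqrt\eta$. Let $\eta\to0$. ∎

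### 3.4 The limit theorem

**Theorem 3.5 (Limiting error).** *In the setting of Subsection 2.3, assume that $\nu_0<2\nu_1+d$. Then*
$$
\mathcal E(K_0,K_1):=\int_{\mathbb S^d}p(x)^{-2\nu_0/d}\,\Gamma\big(b_0(x,\cdot),b_1(x,\cdot)\big)\,d\omega(x)
$$
*is positive and finite, and*
$$N^{2\nu_0/d}\|Z-IZ\|_{L^2}^2\to\mathcal E(K_0,K_1)\quad\text{in }L^1(\mathbb P).$$

*Proof.* We first fix $L$ and average over the sphere. Let $x\ne x'$ be Lebesgue points of $p$. On any fixed ball, the sites rescaled at $x$ and at $x'$ converge jointly in total variation to independent Poisson processes with intensities $p(x)$ and $p(x')$.

Every subsequence thus has a further subsequence $N_k$ for which the total variation distance on the ball of radius $k$ is at most $2^{-k}$. Couple these samples to one pair of Poisson processes. By the Borel–Cantelli lemma, the hypothesis of Lemma 3.4 holds almost surely at both points. Consequently, $(Y_N(x),Y_N(x'))$ converges in law to an independent pair $(Y(x),Y(x'))$, where $Y(x)=Q_{\psi_L^2b_0}(e_\Pi)$ and $\Pi$ has intensity $p(x)$.

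By (3.4) and Proposition 3.2(a), every moment of $Y_N(x)$ is bounded uniformly in $N$ and $x$. The first two moments of $\int Y_N\,d\omega$ therefore converge to $\mathcal E_L$ and $\mathcal E_L^2$, where $\mathcal E_L=\int\mathbb EY\,d\omega$. Hence
$$
\int Y_N\,d\omega\to\mathcal E_L\quad\text{in }L^2(\mathbb P).\tag{3.5}
$$

We next pass to the realized error. Put $Z_L=\psi_L(\varepsilon\Lambda)Z$ and
$$T=(1-I)\psi_L(\varepsilon\Lambda):\mathcal N(K_0)\to L^2 .$$
Given $X$, the field $Z_L-IZ_L$ is Gaussian with covariance operator $TT^*$. Its squared norm has conditional mean $\varepsilon^{2\nu_0}\int Y_N\,d\omega$ and conditional variance $2\operatorname{tr}((TT^*)^2)$. By Proposition 3.2(b), the expectation of this variance is at most
$$C_L\,\varepsilon^{4(\tau_0-\tau_1)}\varepsilon^{4\tau_1-d}=C_L\,\varepsilon^{4\nu_0+d}.$$
Together with (3.5), this gives
$$
\varepsilon^{-\nu_0}\|Z_L-IZ_L\|_{L^2}\to\mathcal E_L^{1/2}\quad\text{in }L^2(\mathbb P).\tag{3.6}
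$$

It remains to remove the cutoff. The assumption says that $\tau_0<2\tau_1+d/2$. We can thus choose $\eta>0$ such that Proposition 3.2(c) applies to $\tau_0\pm\eta$. By (3.3),
$$
\mathbb E\|(1-I)(Z-Z_L)\|_{L^2}^2
\le C\,\mathbb E\int\|(1-\psi_L(\varepsilon\Lambda))e_x\|_{-\tau_0}^2\,d\omega
\le CL^{-2\eta}\varepsilon^{2\nu_0},\tag{3.7}
$$
with $C$ independent of $L$.

Proposition 3.2(c) with $\tau=\tau_0$ shows that $\mathcal E_L$ is bounded. By monotone convergence, $\mathcal E_L\uparrow\mathcal E(K_0,K_1)$, so this limit is finite. It is positive by (3.1). Finally, (3.6) and (3.7) give $\varepsilon^{-\nu_0}\|Z-IZ\|_{L^2}\to\mathcal E(K_0,K_1)^{1/2}$ in $L^2(\mathbb P)$, which implies the claim. ∎

**Remark 3.6.** The conclusion fails if $\nu_0>2\nu_1+d$. To see this, take the smooth function $f=K_1\mathbf 1$. Let $g$ be a sum of $N$ disjoint nonnegative bumps of height one and radius $c\varepsilon$ that avoid $X$. Then
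$$
\int(f-If)\,d\omega=\|f-If\|_{\mathcal N(K_1)}^2\ge\frac{(\int g\,d\omega)^2}{\|g\|_{\mathcal N(K_1)}^2}\ge c\,\varepsilon^{2\tau_1}.
$$
Since $f\in\mathcal N(K_0)$, it follows that $\varepsilon^{-2\nu_0}\mathbb E\|Z-IZ\|_{L^2}^2\ge c\,\varepsilon^{4\tau_1-2\nu_0}\to\infty$.

## 4 Deformed kernels

We now evaluate the limit for the symbols (2.3).

### 4.1 The distortion factor

Let $d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$. For an invertible $d\times d$ matrix $F$, define
$$
\Omega_\nu(F)=|\det F|^{-2\nu/d}\int_{\mathbb S^{d-1}}|F\theta|^{2\nu}\,d\theta.\tag{4.1}
$$
This is one of the classical spherical functions of $\mathrm{SL}(d,\mathbb R)$. It depends only on the ratios of the singular values of $F$.

**Lemma 4.1.** *Let $\nu>0$. Then*
$$
|\det F|^{-1}\int|F^{-\top}\theta|^{-2\nu-d}\,d\theta=|\det F|^{2\nu/d}\,\Omega_\nu(F).\tag{4.2}
$$
*Moreover, $\Omega_\nu(F)\ge1$, with equality exactly when $F$ is a multiple of an orthogonal matrix. If $d=2$ and the singular values of $F$ have ratio $e^\delta$, then*
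$$\Omega_\nu(F)=P_\nu(\cosh\delta).$$

*Proof.* For invertible $G$, the map $\theta\mapsto G\theta/|G\theta|$ has Jacobian $|\det G|\,|G\theta|^{-d}$. Using it with $G=F^{-\top}$ in $\int|F^\top\theta|^{2\nu}d\theta$ gives (4.2).

If $|\det F|=1$, the same Jacobian gives $\int|F\theta|^{-d}d\theta=1$. The inequality and its equality case follow from the strict convexity of $t\mapsto t^{-2\nu/d}$.

For $d=2$, formula (4.1) becomes $\pi^{-1}\int_0^\pi(\cosh\delta+\sinh\delta\cos t)^\nu\,dt$. This is Laplace's integral for $P_\nu(\cosh\delta)$; see [10, §14.12]. ∎

Set
$$\gamma_d(\nu_0,\nu_1)=\Gamma(|\xi|^{-2\tau_0},|\xi|^{-2\tau_1}).$$
If $\nu_0<2\nu_1+d$, this number is positive and finite, by Theorem 3.5 for two isotropic kernels.

**Proposition 4.2.** *Let $b_1(\xi)=c\,|B^{-\top}\xi|^{-2\tau_1}$ with $|\det B|=1$. For every weight $b_0$ of degree $-2\tau_0$ as in Subsection 3.1,*
$$\Gamma(b_0,b_1)=\gamma_d(\nu_0,\nu_1)\int_{\mathbb S^{d-1}}b_0(B^\top\theta)\,d\theta .$$

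*Proof.* Write $e^\circ_\Pi$ for the minimizer formed with the weight $|\xi|^{-2\tau_1}$. The image of a measure $u$ under $B$ has Fourier transform $\widehat u(B^\top\zeta)$. Taking images maps the stencils of $\Pi$ onto those of $B\Pi$, and it turns $Q_{b_1}$ into a multiple of $Q_{|\zeta|^{-2\tau_1}}$. Therefore
$$\widehat{e_\Pi}(B^\top\zeta)=\widehat{e^\circ_{B\Pi}}(\zeta).$$
Since $B\Pi$ is again a Poisson process of intensity one,
$$
\Gamma(b_0,b_1)=\int b_0(B^\top\zeta)\,M(d\zeta),\qquad
M(d\zeta)=(2\pi)^{-d}\,\mathbb E\big|\widehat{e^\circ_\Pi}(\zeta)\big|^2\,d\zeta .
$$
The same argument with orthogonal matrices shows that $M$ is rotation invariant. We may thus replace the integrand by its average over rotations, which is $|\zeta|^{-2\tau_0}\int b_0(B^\top\theta)\,d\theta$. ∎

### 4.2 Explicit formula for the prediction gain

**Theorem 4.3 (Error of a deformed kernel).** *Let $K$ and $K'$ be isotropic kernels on $\mathbb S^d$, $d\ge2$, that satisfy (2.2) with smoothness $\nu_0$ and $\nu_1$, where $\nu_0<2\nu_1+d$. Let $c_0$ be the constant of $K$, and let $\Phi,\Psi$ be deformations. In the setting of Subsection 2.3, let $Z$ have covariance $K_\Phi$, and let $I^\Psi$ denote interpolation with $K'_\Psi$. Then, in $L^1(\mathbb P)$,*
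$$
N^{2\nu_0/d}\|Z-I^\Psi Z\|_{L^2}^2\to
c_0\,\gamma_d(\nu_0,\nu_1)\int_{\mathbb S^d}\Big(\frac{J_\Phi}{p}\Big)^{2\nu_0/d}
\Omega_{\nu_0}\big(D\Phi\,(D\Psi)^{-1}\big)\,d\omega.\tag{4.3}
$$

*Proof.* Fix $x$. In orthonormal bases, let $A=D\Phi(x)$, let $B=J_\Psi(x)^{-1/d}D\Psi(x)$, and put $F=AB^{-1}$. Then $|\det F|=J_\Phi(x)$. By (2.3), the fitted symbol has the form required in Proposition 4.2, and
$$b_0(x,B^\top\theta)=c_0|\det F|^{-1}|F^{-\top}\theta|^{-2\nu_0-d}.$$
Proposition 4.2 and (4.2) give
$$\Gamma\big(b_0(x,\cdot),b_1(x,\cdot)\big)=c_0\,\gamma_d(\nu_0,\nu_1)\,J_\Phi(x)^{2\nu_0/d}\,\Omega_{\nu_0}(F).$$
Since $\Omega_{\nu_0}$ is invariant under scaling, Theorem 3.5 proves the claim. ∎

The unknown constant disappears when we compare two fits.

**Corollary 4.4 (Prediction gain).** *Under the assumptions of Theorem 4.3,*
$$
\frac{\|Z-I^\Psi Z\|_{L^2}^2}{\|Z-I^\Phi Z\|_{L^2}^2}\to
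\mathcal L(\Phi,\Psi):=
\frac{\int(J_\Phi/p)^{2\nu_0/d}\,\Omega_{\nu_0}\big(D\Phi\,(D\Psi)^{-1}\big)\,d\omega}{\int(J_\Phi/p)^{2\nu_0/d}\,d\omega}
$$
*in probability. The limit does not depend on $K'$, and it depends on $K$ only through $\nu_0$. We have $\mathcal L(\Phi,\Psi)\ge1$, with equality if and only if $\Phi\circ\Psi^{-1}$ is a Möbius transformation, possibly reversing orientation.*

*Proof.* The convergence follows from (4.3), and the inequality from Lemma 4.1. By continuity, equality holds exactly when $\Phi\circ\Psi^{-1}$ is conformal at every point. The conformal diffeomorphisms of $\mathbb S^d$, $d\ge2$, are the Möbius transformations. ∎

Thus the true deformation is asymptotically the best one even when the fitted smoothness is wrong, within the stated range.

The corollary also applies to the suggestion in [5] of using a deformation to redistribute the sites, as in the fake nodes approach [3]. If the field is isotropic, every fixed deformation $\Psi$ that is not Möbius strictly increases the limiting error. This holds even if $\Psi$ makes the distribution of the sites uniform.

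For $d=2$, $\nu_0=1$ and uniform sites, the loss of the isotropic fit is a normalized Dirichlet energy:
$$\mathcal L(\Phi,\mathrm{id})=\frac1{8\pi}\int_{\mathbb S^2}\operatorname{tr}(D\Phi^\top D\Phi)\,d\omega .$$

### 4.3 Rotation-equivariant predictors

One might hope to reduce the loss by choosing a different isotropic method for each $N$. For uniform sites and linear methods, this is asymptotically impossible.

Call a linear predictor $Af(x)=\sum_ja_j(x;X)f(x_j)$ *equivariant* if its weights are measurable and satisfy $a_j(Ux;UX)=a_j(x;X)$ for all $U\in\mathrm{SO}(d+1)$. This includes kriging with any isotropic kernel, with or without a nugget.

**Theorem 4.5 (Best equivariant predictor).** *Let $K$ satisfy (2.2) with smoothness $\nu_0$, let $Z$ have covariance $K_\Phi$, and let the sites be uniform. For every $N$, the risk $\mathbb E\|Z-AZ\|_{L^2}^2$ is minimized among equivariant linear predictors by interpolation with*
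$$\overline K(x,y)=\int_{\mathrm{SO}(d+1)}K_\Phi(Ux,Uy)\,dU .$$
*If $I^{\mathrm{opt}}$ denotes interpolation with $K_\Phi$, then*
$$
\frac{\min_A\mathbb E\|Z-AZ\|_{L^2}^2}{\mathbb E\|Z-I^{\mathrm{opt}}Z\|_{L^2}^2}\to\mathcal L(\Phi,\mathrm{id}).
$$

*Proof.* The substitution $(x,X)\mapsto(Ux,UX)$ shows that an equivariant predictor has the same risk under $K_\Phi$ as under $K_\Phi(U\cdot,U\cdot)$. The risk is linear in the covariance, so it also equals the risk under $\overline K$. Under $\overline K$, the best linear predictor is interpolation with $\overline K$, which is equivariant. This proves the first claim.

The kernel $\overline K$ is isotropic. Its coefficient $\overline\kappa_\ell$ is the mean of $\langle K_\Phi Y_{\ell m},Y_{\ell m}\rangle$ over $m$, so $\overline\kappa_\ell\asymp(1+\ell)^{-2\tau_0}$. Averaging over a compact group preserves classical operators and compact operators. Hence $\overline K$ is admissible of order $\tau_0$, and its symbol is a multiple of $|\xi|^{-2\tau_0}$.

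The minimizer $e_\Pi$ does not change when the fitted symbol is multiplied by a constant. Therefore $\mathcal E(K_\Phi,\overline K)=\mathcal E(K_\Phi,K)$. Theorems 3.5 and 4.3, with $K'=K$, give the limit. ∎

For an axially symmetric kernel on $\mathbb S^2$, the optimal isotropic coefficients can be read off the diagonals of the Jones blocks computed in [5]:
$$\overline\kappa_n=\frac1{2n+1}\sum_{|m|\le n}a^{(m)}_{nn}.$$

### 4.4 Parameters chosen from the data

In practice, the fitted kernel depends on the observations. We therefore show that the convergence is uniform over compact parametric families.

**Theorem 4.6 (Uniform convergence).** *Let $\Theta$ be a compact subset of a Euclidean space. Let $K_\vartheta$, $\vartheta\in\Theta$, be admissible of order $\tau_1$, with interpolation operators $I_\vartheta$. Suppose that $\vartheta\mapsto K_\vartheta$ is Lipschitz in the operator norm $H^r\to H^{r+2\tau_1}$ for $r=0$ and $r=-\tau_1$. If $\nu_0<2\nu_1+d$, then*
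$$
\sup_{\vartheta\in\Theta}\Big|N^{2\nu_0/d}\|Z-I_\vartheta Z\|_{L^2}^2-\mathcal E(K_0,K_\vartheta)\Big|\to0
\quad\text{in probability.}
$$

*Proof.* By compactness, the constants in Proposition 3.2(c) are uniform in $\vartheta$. The difference $w_x=e_x^\vartheta-e_x^{\vartheta'}$ of two error measures is supported on $X$. By orthogonality,
$$\langle K_\vartheta w_x,w_x\rangle=\langle(K_{\vartheta'}-K_\vartheta)e_x^{\vartheta'},w_x\rangle .$$
Hence $\|w_x\|_{-\tau_1}\le C|\vartheta-\vartheta'|\,\|e_x^{\vartheta'}\|_{-\tau_1}$.

Write $\tau_0=\alpha\tau_1+(1-\alpha)\tau$ with $0<\alpha\le1$ and $d/2<\tau<2\tau_1+d/2$. The interpolation inequality for Sobolev norms and Proposition 3.2(c) give
$$
\mathbb E\big[\|I_\vartheta Z-I_{\vartheta'}Z\|_{L^2}^2\mid X\big]
\le C\int\|w_x\|_{-\tau_0}^2\,d\omega
\le C|\vartheta-\vartheta'|^{2\alpha}\varepsilon^{2\nu_0}\,\Xi',
$$
where $\Xi'$ does not depend on the parameters and $\mathbb E\,\Xi'\le C$.

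Given $X$, these differences are Gaussian, so their higher moments obey the corresponding bounds. Kolmogorov's chaining argument, applied conditionally on $X$, yields
$$
\mathbb E\sup_{|\vartheta-\vartheta'|\le h}\varepsilon^{-\nu_0}\|I_\vartheta Z-I_{\vartheta'}Z\|_{L^2}\le Ch^{\alpha/2}.
$$
With Theorem 3.5, this shows that $\mathcal E(K_0,K_\vartheta)$ is continuous in $\vartheta$. Applying Theorem 3.5 on a finite $h$-net and letting $h\to0$ proves the claim. ∎

By Remark 2.3, the hypothesis holds for Matérn kernels of fixed smoothness whose range and deformation depend smoothly on $\vartheta$, since these form a smooth family of classical operators.

## 5 The normalized axial deformation

We return to $\mathbb S^2$ and to the map of [5],
$$T_{u,\beta}(x)=\frac{A_{u,\beta}x}{\|A_{u,\beta}x\|},\qquad A_{u,\beta}=I_3+(\beta-1)uu^\top,$$
where $u\in\mathbb S^2$ and $\beta>0$. We measure the relative RMSE gain over the whole sphere by
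$$G_N=1-\frac{\|Z-I^{T_{u,\beta}}Z\|_{L^2}}{\|Z-I^{\mathrm{id}}Z\|_{L^2}} .$$

**Corollary 5.1.** *In Theorem 4.3, let $d=2$ and $\Phi=T_{u,\beta}$, and let the sites be uniform. Then $G_N\to1-\mathcal L_{\nu_0}(\beta)^{-1/2}$ in probability, where*
$$
\mathcal L_\nu(\beta)=
\frac{\int_0^1\lambda^{3\nu-3}\,P_\nu\big(\tfrac12(\lambda+\lambda^{-1})\big)\,dy}{\int_0^1\lambda^{3\nu-3}\,dy},
\qquad\lambda=\sqrt{\beta^2(1-y^2)+y^2}.\tag{5.1}
$$
*The limit is positive for every $\beta\ne1$.*

*If $K'$ is a Matérn kernel of fixed smoothness, the limit is unchanged when both fits use arbitrary estimates of the range in a compact subinterval of $(0,\infty)$, and the axial fit uses consistent estimates of $\beta$ and of the axis $\mathbb Ru$.*

*Proof.* Put $t=u\cdot x$ and $q=1+(\beta^2-1)t^2$. The map stretches meridians by $\beta/q$ and parallels by $q^{-1/2}$. The ratio of these stretches is $\lambda=\beta q^{-1/2}$, and $J_\Phi=\beta q^{-3/2}=\lambda^3/\beta^2$.

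The height of the image point is $y=\beta tq^{-1/2}$. It satisfies $dy=J_\Phi\,dt$ and $\lambda^2=\beta^2(1-y^2)+y^2$. Substitution in Corollary 4.4 gives (5.1). For $\beta\ne1$, the map is not conformal, so the gain is positive.

The last claim follows from Theorem 4.6, because the limit (4.3) is independent of the fitted range and continuous in the fitted axis and strength. ∎

For $\nu=1$ and $\beta>1$, the integrals are elementary:
$$
\mathcal L_1(\beta)=\frac14+\frac{\beta^2+2}{4}\cdot\frac{\arctan\sqrt{\beta^2-1}}{\sqrt{\beta^2-1}} .
$$

The Matérn and Wendland kernels of [5] both have $\nu=3/2$. All four pairings of these two families therefore have the same limiting gain. Numerical evaluation of (5.1) gives the following rounded values.

| $\beta$ | $0.5$ | $1.5$ | $2.5$ | $3.5$ |
|---|---|---|---|---|
| $\mathcal L_{3/2}(\beta)$ | $1.15$ | $1.10$ | $1.67$ | $2.51$ |
| Limiting RMSE gain | $7\%$ | $5\%$ | $23\%$ | $37\%$ |

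For $\beta=2.5$ and $3.5$, the mean gains reported in [5] for the Matérn model are smaller, namely $9.7\%$ and $14.5\%$. They were obtained with estimated parameters and $N=120$, where the spacing of the sites is comparable to the range. Our results do not give a speed of convergence to the limit.

## 6 Conclusion and outlook

For noiseless observations at independent sites, and under the assumptions of Theorem 4.3, the effect of a deformation on the limiting error is given by the explicit factor $\Omega_{\nu_0}$. It measures how far the residual map is from being conformal and is the same for all fitted radial families in the stated class. For uniform sites, the resulting loss is asymptotically unavoidable for rotation-equivariant linear predictors.

Several cases remain outside these results. Gaussian kernels, which give the largest gains in [5], do not satisfy (2.2). Lattice-like designs lack the linear invariance used in Proposition 4.2, so a different formula should be expected for them. We have also not treated noisy observations, and Corollary 5.1 assumes the consistency of the estimated deformation without proving it.

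## Appendix A. Proof of the screening lemma

We prove Lemma 3.1 by representing $e_\Pi$ through a function that vanishes on $\Pi$, and then cutting this function off. Write $B_R$ for the ball of radius $R$ about $0$, and $\mathcal P_k$ for the polynomials of degree at most $k=\lfloor\nu\rfloor$.

Let $u\in H^{-\tau}(\mathbb R^d)$ have compact support. Then $\widehat u$ is entire, and $|\xi|^{2j-2\tau}$ is integrable near $0$ exactly when $j>\nu$. Thus $u\in\mathcal D_b$ if and only if $u$ annihilates $\mathcal P_k$. If in addition $u$ is supported in $B_2$, Taylor's formula gives $|\widehat u(\xi)|\le C|\xi|^{k+1}\|u\|_{H^{-\tau}}$ for $|\xi|\le1$. In that case,
$$
Q_b(u)\le C\|u\|_{H^{-\tau}}^2.\tag{A.1}
$$

Fix a $\mathcal P_k$-unisolvent set $\{\zeta_i\}\subset B_1$ with $\dim\mathcal P_k$ points. Since $\Pi$ is ample, there are $z_i^R\in\Pi$ with $z_i^R/R\to\zeta_i$. For large $R$, these points are unisolvent. Let $l_i^R$ be their Lagrange polynomials, and put
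$$S_Ru=u-\sum_i\langle u,l_i^R\rangle\,\delta_{z_i^R}\in\mathcal D_b .$$
In particular, $S_R\delta_0$ is a stencil.

If $g$ is a test function with $g(0)=1$ and $g|_\Pi=0$, every stencil satisfies $1=\langle e,g\rangle^2\le Q_b(e)Q_{1/b}(g)$. Hence $v>0$.

Write $(\cdot,\cdot)_b$ for the inner product of $\mathcal D_b$. By minimality, $e_\Pi$ is orthogonal to every finitely supported measure on $\Pi$ that lies in $\mathcal D_b$. The functional
$$\mathcal F(u)=(S_Ru,e_\Pi)_b$$
is therefore independent of $R$. It satisfies
$$
\mathcal F(\delta_y)=0\ \ (y\in\Pi),\qquad
\mathcal F(\delta_0)=v,\qquad
\mathcal F(u)=(u,e_\Pi)_b\ \text{ if }u\in\mathcal D_b.\tag{A.2}
$$

Choose $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$, and set $\chi_R=\chi(\cdot/R)$. For every $u\in H^{-\tau}(\mathbb R^d)$, we claim that
$$
|\mathcal F(\chi_Ru)|^2\le v\,Q_b\big(S_R(\chi_Ru)\big)\le Cv\int(R^{-2}+|\xi|^2)^{-\tau}|\widehat u|^2\,d\xi,\tag{A.3}
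$$
with $C$ independent of large $R$. To verify the second inequality, apply the dilation $y\mapsto y/R$. Up to the same power of $R$ on both sides, it becomes a bound in terms of the $H^{-\tau}$ norm, with cutoff $\chi$ and nodes $z_i^R/R$. The Lagrange polynomials of these nodes converge, so this bound follows from (A.1).

By (A.3), there is $f_R\in H^\tau(\mathbb R^d)$ with $\langle u,f_R\rangle=\mathcal F(\chi_Ru)$ for all $u$, and
$$\int(R^{-2}+|\xi|^2)^\tau|\widehat{f_R}|^2\,d\xi\le Cv .$$
Thus $f_R$ has compact support, and the sequence is bounded in $\mathcal D_{1/b}$. By (A.2), $f_R|_\Pi=0$ and $f_R(0)=v$.

For $u$ in the dense subspace $\Delta^nC_c^\infty$ of $\mathcal D_b$, (A.2) gives $\langle u,f_R\rangle=(u,e_\Pi)_b$ for large $R$. Hence $f_R$ converges weakly in $\mathcal D_{1/b}$ to the element with Fourier transform $b\,\widehat{e_\Pi}$, whose squared norm is $v$. By Mazur's lemma, finite convex combinations of the $f_R$ converge to it strongly. One of them satisfies $Q_{1/b}(f)\le v+\eta$ and has all the required properties. ∎

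## Appendix B. Proof of the error estimates

We prove Proposition 3.2. A local polynomial rule controls the holes of $X$, and a trace estimate controls its clusters. We repeatedly use Hölder's inequality for Schatten norms,
$$\|T_1T_2\|_{S_2}\le\|T_1\|_{S_{q'}}\|T_2\|_{S_q},\qquad\tfrac1q+\tfrac1{q'}=\tfrac12 .$$

### B.1 Local polynomial reproduction

Fix an integer $n>\tau_1$. Take a finite atlas and $t_0>0$ such that every $x$ can be assigned, measurably, a chart containing the coordinate ball $B(x,2t_0)$. Choose a minimal $\mathcal P_n$-unisolvent set $\{\zeta_i\}\subset B_{1/2}$. Choose $0<\eta_0<1/2$ so small that all perturbations of its points by at most $\eta_0$ are unisolvent, with uniformly bounded Lagrange polynomials.

Let $\rho(x)$ be the least $t=2^k\varepsilon\le t_0$, $k\ge0$, such that every ball $B(x+t\zeta_i,\eta_0t)$ contains a site. Take the site $z_i$ of least index in each ball, and let $l_i$ be the corresponding Lagrange polynomials. Define
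$$r_x=\delta_x-\sum_il_i(x)\delta_{z_i}.$$
If there is no such $t$, set $r_x=\delta_x$ and let $\rho(x)$ be the first value $2^k\varepsilon>t_0$. The lower bound on $p$ gives
$$
\mathbb P\big(\rho(x)=2^k\varepsilon\big)\le C\exp(-c\,2^{kd}).\tag{B.1}
$$

Let $d/2<s\le n$ and $\rho(x)=t\le t_0$. The Sobolev embedding and the Bramble–Hilbert lemma, including its fractional version [4], give
$$|\langle r_x,f\rangle|\le Ct^{s-d/2}\,|f|_{H^s(B(x,t))},$$
where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. For $t>t_0$, we use $|f(x)|\le C\|f\|_s$ instead. In both cases, $\|r_x\|_{-s}\le C\rho(x)^{s-d/2}$. By minimality, $\|e_x\|_{-\tau_1}\le C\|r_x\|_{-\tau_1}$, so (B.1) proves part (a).

Define $Vf(x)=\langle r_x,f\rangle$ and $V_t=\mathbf 1_{\{\rho=t\}}V$. Fubini's theorem gives $\int|f|^2_{H^s(B(x,t))}\,d\omega(x)\le Ct^d\|f\|_s^2$. Hence
$$\|V_t\|_{H^s\to L^2}\le Ct^s,\qquad\|V_t\|_{2;s}^2\le Ct^{2s-d}\,\omega(\{\rho=t\}).$$
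For $q\ge2$, it follows that $\|V_t\|_{q;s}^q\le Ct^{qs-d}\omega(\{\rho=t\})$. Summing over $t$ by Minkowski's inequality and using (B.1), we obtain
$$
\big(\mathbb E\|V\|_{q;s}^q\big)^{1/q}\le C\varepsilon^{s-d/q}.\tag{B.2}
$$

If $f$ vanishes on $X$, then $Vf=f$. Therefore
$$
1-I=V(1-I).\tag{B.3}
$$
Since $1-I$ is an orthogonal projection in $\mathcal N(K_1)$, this implies
$$
\|1-I\|_{q;\tau_1}\le C\|V\|_{q;\tau_1}.\tag{B.4}
$$
This proves part (b), and part (c) for $\tau=\tau_1$.

### B.2 Orders above the native space

Let $\tau_1<\tau<2\tau_1+d/2$. We use an operator form of Schaback's doubling argument [14]. Let $P_\varepsilon$ be the projection onto the harmonics with $\Lambda\le1/\varepsilon$. By (B.4),
$$\|(1-I)(1-P_\varepsilon)\|_{2;\tau}\le C\varepsilon^{\tau-\tau_1}\|V\|_{2;\tau_1}.$$

Now regard $T=1-I$ as an operator $\mathcal N(K_1)\to L^2$. The adjoint of the embedding $\mathcal N(K_1)\to L^2$ is $K_1$, so $TT^*=(1-I)K_1$. Thus
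$$(1-I)P_\varepsilon=TT^*K_1^{-1}P_\varepsilon .$$
Choose $q>2$ with $q(\tau-2\tau_1)<d$. Since $K_1^{-1}:H^{2\tau_1}\to L^2$ is bounded,
$$
\|K_1^{-1}P_\varepsilon\|_{q;\tau}^q\le C\sum_{\ell\le1/\varepsilon}(1+\ell)^{d-1+q(2\tau_1-\tau)}\le C\varepsilon^{q(\tau-2\tau_1)-d}.
$$
Using $\|TT^*\|_{S_{q'}}=\|T\|_{S_{2q'}}^2$ and (B.4), we obtain
$$\|(1-I)P_\varepsilon\|_{2;\tau}\le C\varepsilon^{\tau-2\tau_1-d/q}\,\|V\|_{2q';\tau_1}^2 .$$
By (B.2), the bounds for both parts have norm $O(\varepsilon^{\tau-d/2})$ in $L^2(\mathbb P)$. The operator $V$ does not depend on $K_1$, so part (c) follows in this range.

### B.3 Orders below the native space

Let $d/2<\tau<\tau_1$. Choose $\sigma\in(d/2,\tau)$ and write $\tau=\alpha\sigma+(1-\alpha)\tau_1$ with $0<\alpha<1$. Choose $q>2$ such that
$$\varkappa:=\alpha q/2<1 .$$
We estimate the singular values $s_1\ge\dots\ge s_N$ of $I:H^\tau\to\mathcal N(K_1)$.

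Let $\Sigma=(K_1(x_i,x_j))_{i,j}$, and write $\mu=\sum_ja_j\delta_{x_j}$ for $a\in\mathbb R^N$. The squared native norm of $If$ is $f|_X^\top\Sigma^{-1}f|_X$. Hence the $s_k^2$ are the min–max values of the quotient $\|\mu\|_{-\tau}^2/a^\top\Sigma a$.

Let $m_j\ge1$ be the number of sites at distance less than $\varepsilon$ from $x_j$, and put $D=\operatorname{diag}(m_j)$. Partition the sphere into cells of diameter less than $\varepsilon$, contained in coordinate balls of radius $C\varepsilon$ with bounded overlap. The scaled Sobolev inequality on these balls gives
$$
\sum_j\frac{f(x_j)^2}{m_j}\le\sum_{\text{cells}}\sup_{\text{cell}}f^2\le C\varepsilon^{-d}\big(\|f\|_0^2+\varepsilon^{2\sigma}\|f\|_\sigma^2\big).
$$
If $P_\varepsilon f=0$, then $\|f\|_0\le\varepsilon^\sigma\|f\|_\sigma$. By duality,
$$\|(1-P_\varepsilon)\mu\|_{-\sigma}^2\le C\varepsilon^{2\sigma-d}\,a^\top Da .$$

For $(1-P_\varepsilon)\mu$, we interpolate between the orders $-\sigma$ and $-\tau_1$. For the remaining part, we use $\|P_\varepsilon\mu\|_{-\tau}\le\varepsilon^{\tau-\tau_1}\|\mu\|_{-\tau_1}$. Together, these give
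$$
\frac{\|\mu\|_{-\tau}^2}{a^\top\Sigma a}\le C\varepsilon^{2(\tau-\tau_1)}\left[1+\Big(\frac{\varepsilon^{2\nu_1}a^\top Da}{a^\top\Sigma a}\Big)^\alpha\right].
$$
Set $W=\varepsilon^{2\nu_1}D^{1/2}\Sigma^{-1}D^{1/2}$. The min–max principle and the concavity of $t\mapsto t^\varkappa$ now yield
$$
\sum_ks_k^q\le C\varepsilon^{q(\tau-\tau_1)}\big(N+\operatorname{tr}W^\varkappa\big)
\le C\varepsilon^{q(\tau-\tau_1)}\Big(N+\sum_j(W_{jj})^\varkappa\Big).\tag{B.5}
$$

The entry $(\Sigma^{-1})_{jj}$ is the least squared native norm of a function that equals one at $x_j$ and zero at the other sites. Take normal coordinates at $x_j$, divided by $\varepsilon$, and let $y_i$ be the coordinates of the nearby sites. With a fixed $\chi\in C_c^\infty(B_1)$ such that $\chi(0)=1$, one such function is
$$
g(y)=\chi(y)\prod_{i\ne j,\ |y_i|<1}\Big(1-\frac{y\cdot y_i}{|y_i|^2}\Big).
$$
On functions in $H^{\tau_1}(\mathbb R^d)$ supported in $B_1$, multiplication by the $i$-th factor has norm at most $C/|y_i|$. Returning to the sphere multiplies the squared norm by at most $C\varepsilon^{-2\nu_1}$. Since $m_j\le2^{m_j-1}$, we conclude that
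$$
W_{jj}\le C\prod_{i\ne j}h_{ij},\qquad
h_{ij}=\begin{cases}C|y_i|^{-2},&\operatorname{dist}(x_i,x_j)<\varepsilon,\\ 1,&\text{otherwise.}\end{cases}\tag{B.6}
$$

Given $x_j$, the factors are independent. Because $2\varkappa<2\le d$,
$$\mathbb E[h_{ij}^\varkappa\mid x_j]\le1+C\varepsilon^d\int_{B_1}|y|^{-2\varkappa}\,dy\le1+\frac CN .$$
Thus $\mathbb E\prod_{i\ne j}h_{ij}^\varkappa\le C$. By (B.5) and (B.6), the norm $(\sum_ks_k^q)^{1/q}$ is bounded by a constant times a function of the sites alone. This function has norm $O(\varepsilon^{\tau-\tau_1-d/q})$ in $L^q(\mathbb P)$.

Finally, (B.3) gives
$$
\|1-I\|_{2;\tau}\le\|V\|_{2;\tau}+C\|V\|_{q';\tau_1}\Big(\sum_ks_k^q\Big)^{1/q}.
$$
By (B.2) and Hölder's inequality, the resulting bound has $L^2(\mathbb P)$ norm at most
$$C\varepsilon^{\tau-d/2}+C\varepsilon^{\tau_1-d/q'}\varepsilon^{\tau-\tau_1-d/q}\le C\varepsilon^{\tau-d/2}.$$
This completes the proof of Proposition 3.2. ∎
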